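\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\best}{\operatorname{top}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}
\newcommand{\Santa}{\textsc{Santa Claus}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Sharp Threshold for Equitable and Efficient Allocations\\ of Indivisible Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents have additive and strictly positive valuations over indivisible goods, some allocation is both equitable up to any good (EQx) and Pareto optimal (PO). Freeman, Sikdar, Vaish, and Xia proved this and asked whether such an allocation can be found in polynomial or pseudopolynomial time. We show that the problem is strongly NP-hard. Assuming $\FPT\neq\Wone$, we also determine exactly how far the two requirements must be relaxed to make it tractable. Relax EQx by a constant factor $c\ge1$ and PO by a constant factor $\rho\ge1$. If $\rho\ge1+1/c$, we find an allocation in polynomial time. If $\rho<1+1/c$, no polynomial or pseudopolynomial algorithm does so unless $\FPT=\Wone$. The same curve governs existence, unconditionally, when efficiency is measured against fractional allocations. There we find the optimal factor for each number $n$ of agents; for exact EQx it is $2-1/n$.
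\end{abstract}

\section{Introduction}

A planner who divides goods among agents may want to leave them equally well off, and to waste nothing while doing so. The first goal is \emph{equitability} and the second is \emph{Pareto optimality} (PO). With indivisible goods, equality has to be approximate. \emph{Equitability up to one good} (EQ1) asks that an agent's advantage over another vanish when \emph{some} good is deleted from her bundle. \emph{Equitability up to any good} (EQx) asks that it vanish whichever good is deleted. The difference matters when goods vary in size. EQ1 lets the agent who receives a house also receive a full share of the furniture, and EQx does not.

Gourv\`es, Monnot, and Tlilane~\cite{GMT14} showed that a greedy algorithm finds an EQx allocation for additive valuations. Freeman, Sikdar, Vaish, and Xia~\cite{FSVX19} added efficiency to the picture. For strictly positive additive valuations, they proved that every Leximin-optimal allocation is EQx and PO. Leximin is intractable, so they also designed a market-based algorithm, which finds an EQ1+PO allocation in pseudopolynomial time.

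Their algorithm stops short of EQx for a structural reason. Market prices certify \emph{fractional} Pareto optimality (fPO), and an EQx+fPO allocation need not exist. They left open whether some other method finds an EQx+PO allocation in polynomial or pseudopolynomial time. Behind this lies a broader question. Full fairness and full efficiency are compatible, but how much of each can an efficient algorithm deliver? In particular, can it deliver more than prices can certify?

We answer these questions for additive and strictly positive valuations. Call an allocation \emph{$c$-EQx} if the EQx inequalities hold up to a factor $c$. Call it \emph{$\rho$-PO} (or \emph{$\rho$-fPO}) if no allocation (or fractional allocation) Pareto dominates it by a factor $\rho$. Table~\ref{tab:results} collects the results. The main ones are the following.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
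\begin{tabular}{|l|l|l|}
\hline
\textbf{Guarantee} & \textbf{Existence} & \textbf{Computation}\\
\hline
EQx + PO & always \cite{FSVX19} & strongly NP-hard for three values (Theorem~\ref{thm:np})\\
& & NP-hard for two agents (Theorem~\ref{thm:two})\\
\hline
EQx + $\rho$-PO, $\rho<3/2$ & always \cite{FSVX19} & strongly NP-hard (Theorem~\ref{thm:np})\\
\hline
$c$-EQx + $\rho$-PO, $\rho<1+1/c$ & always \cite{FSVX19} & not pseudopolynomial unless $\FPT=\Wone$\\
& & (Theorem~\ref{thm:hard})\\
\hline
$c$-EQx + $\rho$-fPO, $\rho<1+1/c$ & can fail (Proposition~\ref{prop:tight}) & \\
\hline
$c$-EQx + $\rho$-fPO, $\rho\ge1+1/c$ & always (Theorem~\ref{thm:alg}) & polynomial time (Theorem~\ref{thm:alg})\\
\hline
\end{tabular}
\caption{Results for additive and strictly positive valuations. Here $c,\rho\ge1$ are constants. Every $\rho$-fPO allocation is also $\rho$-PO.}
\label{tab:results}
\end{table}

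\begin{itemize}
\item We give a polynomial-time algorithm that finds a $c$-EQx and $(1+1/c)$-fPO allocation (Theorem~\ref{thm:alg}). For $c=1$, the allocation is exactly EQx and within a factor $2$ of Pareto optimality. All goods are allocated.

\item Unless $\FPT=\Wone$, this trade-off cannot be improved at any point, even in pseudopolynomial time (Theorem~\ref{thm:hard}). Under this assumption, $2$ is the best constant that can be computed together with exact EQx, and no constant approximation of EQx can be computed together with exact PO.

\item For $n$ agents, the smallest $\rho$ for which a $c$-EQx and $\rho$-fPO allocation always exists is $1+\frac{n-1}{(n-1)c+1}$ (Theorem~\ref{thm:alg} and Proposition~\ref{prop:tight}). This tends to $1+1/c$. So, under the same assumption, the constants that algorithms can achieve are precisely those that prices can certify.

\item Finding an EQx+PO allocation is strongly NP-hard with three distinct values (Theorem~\ref{thm:np}), and NP-hard with two agents (Theorem~\ref{thm:two}). The two-agent result also holds for envy-freeness up to any good (EFx).
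\end{itemize}

\paragraph{Related Work}
The algorithm of Freeman et al.~\cite{FSVX19} adapts the market approach of Barman, Krishnamurthy, and Vaish~\cite{BKV18}. Garg and Murhekar~\cite{GM24} strengthened its guarantee to EQ1+fPO. They also computed EQx+fPO allocations in polynomial time when the instance has two distinct positive values~\cite{GM23}. Theorem~\ref{thm:np} shows that a third value makes the problem hard. For chores, deciding whether an EQx+PO allocation exists is strongly NP-hard~\cite{FSVX20}, as it is for goods with zero values~\cite{FSVX19}. Those results concern settings where a solution can fail to exist, whereas our search problem always has one. Barman et al.~\cite{BBPP24} studied EQx beyond additive valuations, without an efficiency requirement. For positive additive valuations, EFx and PO are compatible with two agents~\cite{PR20} but not in general~\cite{MRT26}. Making an efficient allocation fair by discarding goods, at the loss of a factor $2$, is an idea used for EFx by Caragiannis, Gravin, and Huang~\cite{CGH19}.

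Our main lower bound goes through the \Santa{} problem of maximizing the minimum utility~\cite{BD05,BS06,CCK09}. Bamas et al.~\cite{BLMRS24} showed that beating the factor $2$ for makespan minimization would give a constant approximation for \Santa{}. We establish a link of the same kind for equitability. A recent preprint~\cite{Barriers26} conditionally rules out even polylogarithmic approximations for \Santa{} in polynomial time, so we do not claim the inapproximability of that problem as new. To keep the paper self-contained, we prove the version we need (constant gap, small values, and the assumption $\FPT\neq\Wone$).

\section{Preliminaries}

\paragraph{Problem instance}
An instance has agents $[n]$, where $n\ge2$, and goods $[m]$. Agent $i$ has a value $v_{i,j}$ for good $j$, and values a set $S$ at $v_i(S)=\sum_{j\in S}v_{i,j}$. Unless stated otherwise, all values are strictly positive integers, written in binary. The largest is $v_{\max}$. We write $\best_i(S)=\max_{j\in S}v_{i,j}$, with $\best_i(\emptyset)=0$.

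\paragraph{Allocation}
An \emph{allocation} $A=(A_1,\dots,A_n)$ partitions the goods into possibly empty bundles. The \emph{utility} of agent $i$ is $v_i(A_i)$. A \emph{fractional allocation} is a matrix $x\ge0$ with $\sum_i x_{i,j}\le1$ for each good $j$. It gives agent $i$ the utility $v_i(x_i)=\sum_j x_{i,j}v_{i,j}$.

\paragraph{Equitability and envy-freeness}
Let $c\ge1$. An allocation $A$ is \emph{$c$-EQx} if
\[
v_k(A_k\setminus\{j\})\le c\cdot v_i(A_i)\qquad\text{for all } i,k\in[n] \text{ and } j\in A_k.
\]
It is \emph{EQx} if it is $1$-EQx. It is \emph{EFx} if $v_i(A_k\setminus\{j\})\le v_i(A_i)$ for all $i,k\in[n]$ and $j\in A_k$. Throughout, $c$ is a fixed rational number.

\paragraph{Pareto optimality}
Let $\rho\ge1$. A fractional allocation $x$ \emph{$\rho$-dominates} $A$ if $v_i(x_i)\ge\rho\cdot v_i(A_i)$ for all $i$, and one of these inequalities is strict. We call $A$ \emph{$\rho$-fPO} if no fractional allocation $\rho$-dominates it, and \emph{$\rho$-PO} if no allocation does. For $\rho=1$ these notions are fPO and PO. Our $(1+\eps)$-PO is the notion called $\eps$-PO in~\cite{FSVX19}.

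\paragraph{Complexity}
All algorithms are deterministic. An algorithm is \emph{pseudopolynomial} if it runs in time $\poly(n,m,v_{\max})$, which includes all polynomial-time algorithms. The standard assumption $\FPT\ne\Wone$ is equivalent to the following statement~\cite{DF95}: for no computable function $f$ can one decide in time $f(k)N^{O(1)}$ whether an $N$-vertex graph has a clique of size $k$.

\section{Results}

We begin with a procedure that makes any allocation approximately or exactly EQx. We then state the algorithm and the matching lower bounds. We finish with NP-hardness results for restricted instances.

\subsection{Making an Allocation Equitable}

The greedy algorithm of Gourv\`es et al.~\cite{GMT14} repeatedly lets a poorest agent take her favorite remaining good. It starts from empty bundles. The next result shows that it can also start from a given allocation, once that allocation has been trimmed. The trimming step resembles the Fix phase in~\cite{BBPP24}.

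\begin{prop}[\textbf{Repair}]\label{prop:repair}
Given an allocation $A$ with minimum utility $T$, one can compute in polynomial time a $c$-EQx allocation $\widehat A$ such that, for every agent $i$,
\[
v_i(\widehat A_i)\ge\best_i(A_i)
\qquad\text{and}\qquad
v_i(\widehat A_i)\ge\min\{v_i(A_i),\,cT\}\ge T.
\]
\end{prop}

\begin{proof}
Keep $T$ fixed and start with an empty pool. Apply the following steps for as long as possible.
\begin{itemize}
\item \emph{Drop.} If an agent's bundle without her least valuable good is worth more than $cT$ to her, move that good to the pool.
\item \emph{Swap.} If an agent strictly prefers a good in the pool to one of her own goods, exchange the two.
\end{itemize}
There are at most $m$ drops, because each one enlarges the pool and swaps preserve its size. To count swaps, let each agent rank the goods from $1$ (worst) to $m$ (best), and add up the ranks that the allocated goods have for their owners. This sum lies between $0$ and $m^2$. It rises with each swap and falls by at most $m$ with each drop. So there are $O(m^2)$ swaps.

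Neither step lowers the value of an agent's best good. An agent's utility falls only in a drop, which leaves it above $cT$. Hence the stated inequalities hold when the process ends. At that point, every agent values each of her goods at least as much as each good in the pool.

Now empty the pool by repeatedly giving a poorest agent her favorite good in it. Let $\widehat A$ be the result, and let $\widehat T\ge T$ be its minimum utility. Suppose agent $i$ receives nothing in this stage. Since no drop was possible, $v_i(\widehat A_i\setminus\{j\})\le cT\le c\widehat T$ for all $j\in\widehat A_i$. Otherwise, the last good she receives is a least valuable good in her bundle. She was a poorest agent before receiving it, so her utility without it is at most $\widehat T$. Thus $\widehat A$ is $c$-EQx.
\end{proof}

\subsection{Equitability and Approximate Pareto Optimality}

Define
\[
\rho_n(c)=\frac{(n-1)c+n}{(n-1)c+1}=1+\frac{n-1}{(n-1)c+1}.
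\]
This number increases to $1+1/c$ as $n$ grows, and $\rho_n(1)=2-1/n$.

\begin{theorem}[\textbf{Algorithm for $c$-EQx + $\rho$-fPO}]\label{thm:alg}
Consider any instance with $n$ agents and additive, strictly positive valuations.
\begin{enumerate}
\item[(a)] For every $\eps\in(0,1]$, a $c$-EQx and $(1+\eps)\rho_n(c)$-fPO allocation can be computed in time $\poly(n,m,\log v_{\max},1/\eps)$.
\item[(b)] A $c$-EQx and $(1+1/c)$-fPO allocation can be computed in polynomial time.
\item[(c)] A $c$-EQx and $\rho_n(c)$-fPO allocation exists.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:alg}. Here is the idea for $c=1$, ignoring small errors. An auction finds weights $\alpha_i>0$ and an EQ1 allocation that maximizes the weighted welfare $\sum_i\alpha_iv_i(A_i)$. Let $P$ be this maximum, let $T$ be the minimum utility, and let $S=T\sum_i\alpha_i$. Repairing the allocation leaves every agent with utility at least $T$, and so retains welfare $S$. The auction also yields a path along which goods can be shifted until the agent of largest weight becomes a poorest agent. Repairing the shifted allocation costs that agent nothing and costs each other agent at most $T$. It therefore retains welfare $P-(1-1/n)S$. One of these two amounts is at least $P/(2-1/n)$.

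The factor $\rho_n(c)$ is optimal for every $n$ and $c$.

\begin{prop}[\textbf{Non-existence below $\rho_n(c)$}]\label{prop:tight}
For all $n\ge2$ and $1\le\rho<\rho_n(c)$, there is an instance with $n$ agents and additive, strictly positive valuations in which no allocation is $c$-EQx and $\rho$-fPO.
\end{prop}

\begin{proof}
Let $K$ be a large integer and let $G=\lfloor c(K+n-1)\rfloor+1$. There are $n-1$ large goods, worth $G$ to everyone. Each agent also has a personal good, worth $K$ to her and $1$ to the others.

In any allocation some agent has no large good, and her utility is at most $K+n-1$. So in a $c$-EQx allocation, a bundle that contains a large good contains nothing else. The utilities $u_i$ are therefore $G$ for $n-1$ agents and $K+n-1$ for the remaining one. Put
\[
\lambda=\frac{(n-1)G+nK}{(n-1)G+K+n-1}\ge1.
\]
Give each agent $i$ her personal good and $(\lambda u_i-K)/G\ge0$ units of the large goods. These amounts add up to $n-1$, and agent $i$ obtains utility $\lambda u_i$. As $K\to\infty$, we have $\lambda\to\rho_n(c)>\rho$.
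\end{proof}

Proposition~\ref{prop:tight} limits only those algorithms that compete with fractional allocations. Against integral allocations, Leximin achieves $c=\rho=1$. We now show that efficient algorithms cannot use this extra room to improve the constants. We need the following gap version of \Santa{}, which is proved in Section~\ref{app:gap}.

\begin{lemma}[\textbf{Gap instances of \Santa{}}]\label{lem:gap}
Fix a rational $\theta\in(0,1)$. There is a computable function $f$ with the following property. Given an $N$-vertex graph and an integer $k$, one can construct in time $f(k)N^{O(1)}$ an instance with additive valuations and values in $[0,1]$ such that:
\begin{enumerate}
\item[(a)] if the graph has a $k$-clique, then some allocation gives every agent utility at least $1$;
\item[(b)] otherwise, no allocation gives every agent utility at least $\theta$.
\end{enumerate}
All values are multiples of $1/Z$, for an integer $Z$ that is at most the number of goods.
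\end{lemma}

\begin{theorem}[\textbf{Hardness below $1+1/c$}]\label{thm:hard}
Fix $c\ge1$ and $1\le\rho<1+1/c$. Unless $\FPT=\Wone$, no pseudopolynomial algorithm finds a $c$-EQx and $\rho$-PO allocation in every instance with additive, strictly positive valuations.
\end{theorem}

\begin{proof}
Choose an integer $D$ so large that $\theta=1/D$ satisfies
\begin{equation}\label{eq:theta}
\rho(1+\theta)<1+1/c-3\theta.
\end{equation}
In particular, $D/c>3$. Given a graph and an integer $k$, take the instance of Lemma~\ref{lem:gap} and modify it in three steps.
\begin{enumerate}
\item Replace every value that is at least $\theta$ by $1$.
\item For each agent, add $\lfloor D/c\rfloor-2$ personal goods, worth $\theta$ to her and $0$ to the others. Their total value $s$ satisfies $1/c-3\theta<s\le1/c-2\theta$.
\item Replace every zero value by $\theta/m$, where $m$ is the new number of goods.
\end{enumerate}
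Each value is now positive, and is either $1$ or at most $\theta$. Multiplying all values by $ZDm$ gives integers of size $O(m^2)$. We work with the unscaled values. Let $A$ be a $c$-EQx and $\rho$-PO allocation of the new instance, with minimum utility $T$. We claim that the graph has a $k$-clique if and only if $T\ge1/c$.

$(\Rightarrow)$ By Lemma~\ref{lem:gap}(a), some allocation $B$ of the new instance gives every agent at least $1+s$. Suppose that $T<1/c$. Consider a bundle of $A$ with at least two goods. Without its least valuable good, it is worth at most $cT<1$ to its owner. So it contains no good of value $1$, and its total value is less than $1+\theta$. A bundle with at most one good is worth at most $1$. By~\eqref{eq:theta}, every agent therefore has
\[
\rho\cdot v_i(A_i)<\rho(1+\theta)<1+s\le v_i(B_i).
\]
This contradicts the assumption that $A$ is $\rho$-PO.

$(\Leftarrow)$ Suppose that $T\ge1/c$. An agent gets at most $s$ from her personal goods, and at most $\theta$ from values introduced in step 3. So she gets at least $1/c-s-\theta\ge\theta$ from goods that she valued positively in the original instance. Either one of these goods had original value at least $\theta$, or step 1 changed none of their values. In both cases they were worth at least $\theta$ to her originally. By Lemma~\ref{lem:gap}(b), the graph has a $k$-clique.

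A pseudopolynomial algorithm would thus decide the clique problem in time $f(k)^{O(1)}N^{O(1)}$.
\end{proof}

Theorems~\ref{thm:alg} and~\ref{thm:hard} and Proposition~\ref{prop:tight} combine into the following characterization.

\begin{corollary}[\textbf{The threshold}]\label{cor:main}
Assume $\FPT\ne\Wone$, and fix $c,\rho\ge1$. For additive, strictly positive valuations and an unrestricted number of agents, the following are equivalent.
\begin{enumerate}
\item[(i)] $\rho\ge1+1/c$.
\item[(ii)] A $c$-EQx and $\rho$-PO allocation can be found in polynomial time.
\item[(iii)] A $c$-EQx and $\rho$-PO allocation can be found in pseudopolynomial time.
\item[(iv)] A $c$-EQx and $\rho$-fPO allocation always exists.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:fixed}
The number of agents must be unbounded for Theorem~\ref{thm:hard} to hold when $\rho>1$. Suppose $m\ge n$, so that the optimal minimum utility $\mathrm{OPT}$ is positive. An allocation whose minimum utility exceeds $\mathrm{OPT}/\rho$ is $\rho$-PO, and Proposition~\ref{prop:repair} makes it EQx without lowering that minimum. For fixed $n$, \Santa{} has a fully polynomial approximation scheme~\cite{W00}, and the case $m<n$ can be solved by enumeration. So for fixed $n$, an EQx and $(1+\eps)$-PO allocation can be found in time polynomial in the input size and $1/\eps$.
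\end{remark}

\subsection{NP-Hardness with Few Values or Few Agents}

For exact EQx and $\rho<3/2$, the assumption $\mathrm{P}\ne\mathrm{NP}$ is enough. The reduction builds on a classical gadget for scheduling and \Santa{}~\cite{LST90,BD05}.

\begin{theorem}[\textbf{Hardness of EQx + PO}]\label{thm:np}
For additive, strictly positive valuations, finding an EQx and PO allocation is strongly NP-hard, even if the instance has only three distinct values. For every fixed $\rho\in[1,3/2)$, finding an EQx and $\rho$-PO allocation is strongly NP-hard, even with four distinct values.
\end{theorem}

\begin{proof}
Fix an integer $D\ge1$ with $\rho\le\frac32-\frac1{2D}$, taking $D=1$ if $\rho=1$. We reduce from \textsc{3-Dimensional Matching}~\cite{GJ79}. The input is a set of triples in $X\times Y\times Z$, where $X,Y,Z$ are disjoint sets of equal size. The question is whether some of the triples cover each element exactly once. We may assume that each $x\in X$ lies in $t_x\ge1$ triples.

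The agents are the triples. There are three kinds of goods.
\begin{itemize}
\item For each $x\in X$, there are $t_x-1$ goods worth $2K$ to the triples containing $x$.
\item For each element of $Y\cup Z$, there is one good worth $K$ to the triples containing it.
\item Each agent has $D-1$ personal goods, worth $K/D$ to her.
\end{itemize}
All other values are $1$. We set $K=D(m+1)$, where $m$ is the number of goods. There are at most four distinct values, and at most three when $D=1$.

Call an agent \emph{served} if she holds a good worth $2K$ to her, or both goods worth $K$ to her. Her personal goods and the goods she values at $1$ are together worth at most $K-K/D+m<K$. So she is served exactly when her utility is at least $2K$.

Suppose all agents are served. For each $x$, some triple containing $x$ has no good worth $2K$, and so holds its goods from $Y$ and $Z$. Choosing one such triple for each $x$ gives a perfect matching.

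Conversely, suppose a perfect matching exists. Then there is an allocation $B$ that serves everyone and gives each agent her personal goods. All utilities in $B$ are at least $3K-K/D\ge2K\rho$. Let $A$ be EQx and $\rho$-PO, and suppose it leaves some agent unserved. By EQx, a served agent then holds nothing besides the one or two goods that serve her. So all utilities in $A$ are at most $2K$, and one is smaller. Hence $B$ $\rho$-dominates $A$, a contradiction.

Thus $A$ serves all agents if and only if a perfect matching exists.
\end{proof}

Our last result shows that the approximation in Remark~\ref{rem:fixed} is needed already for two agents. It also applies to EFx+PO allocations, which always exist for two agents with positive additive valuations~\cite{PR20}.

\begin{theorem}[\textbf{Hardness for two agents}]\label{thm:two}
Consider two agents with additive, strictly positive valuations and $v_1([m])=v_2([m])$. Finding an EQx and PO allocation is NP-hard, and so is finding an EFx and PO allocation.
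\end{theorem}

\begin{proof}
We reduce from \textsc{Partition}~\cite{GJ79}. Let $b_1,\dots,b_r$ be positive integers with an even sum, and let $L=\lceil\log_2\max_jb_j\rceil$. Create an \emph{item} of weight $b_j$ for each $j$. For each agent $i$ and each $\ell\in\{0,\dots,L\}$, create two \emph{coins} of weight $2^\ell$, marked with $i$. Write $w(S)$ for the total weight of a set $S$ of items and coins. With $M=2L+3$, define
\[
v_i(S)=M\cdot w(S)+(\text{number of coins in $S$ marked with $i$}).
\]
The second term is always less than $M$. Let $A$ be PO, and either EQx or EFx.

First, every nonempty bundle $A_i$ contains a good of weight $1$. Suppose instead that its lightest good has weight $d$, where $2\le d\le2^L$. Then the other agent holds all coins marked with $i$ that are lighter than $d$. Some two or more of these coins have total weight $d$: take two coins of weight $d/2$ if $d$ is a power of two, and use the binary expansion of $d$ otherwise. Exchanging them for the good of weight $d$ helps agent $i$ and does not hurt the other agent. This contradicts PO.

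Second, the two bundles have equal weight. Suppose that $w(A_1)>w(A_2)$. The total weight is even, so the difference is at least $2$. Let $j\in A_1$ have weight $1$. Both agents value $A_1\setminus\{j\}$ at least at $M(w(A_2)+1)>v_2(A_2)$. This violates both EQx and EFx.

Now suppose the items can be split evenly. Doing so, and giving each agent her own coins, Pareto dominates every allocation with equal weights in which some coin is misplaced. So in $A$ each agent holds exactly her own coins, and $A$ splits the items evenly. Hence $A$ solves the \textsc{Partition} instance whenever it has a solution.
\end{proof}

\section{Discussion}

For additive and strictly positive valuations, EQx and Pareto optimality can always be achieved together, but not by an efficient algorithm unless $\mathrm{P}=\mathrm{NP}$. Assuming $\FPT\ne\Wone$, the tractable constant-factor relaxations are exactly those with $\rho\ge1+1/c$. The conflict between EQx and fractional efficiency, which Freeman et al.\ identified as an obstacle to market-based algorithms, thus marks the limit of all efficient algorithms.

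One gap concerns the complexity assumption. For exact EQx we prove NP-hardness only when $\rho<3/2$, and the range $3/2\le\rho<2$ rests on $\FPT\ne\Wone$. Our results do not exclude a quasi-polynomial algorithm in that range. Recent progress on max-min arborescences~\cite{MMDA26} makes this worth investigating. It would also be useful to know the corresponding threshold for submodular valuations, where approximate EQx on its own remains tractable~\cite{BBPP24}.

\clearpage
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\subsubsection*{Weighted Welfare}

For weights $\alpha_1,\dots,\alpha_n>0$, write
\[
W(A)=\sum_{i\in[n]}\alpha_iv_i(A_i)
\qquad\text{and}\qquad
P=\sum_{j\in[m]}\max_{i\in[n]}\alpha_iv_{i,j}.
\]
In market terms, $\max_i\alpha_iv_{i,j}$ is the price of good $j$.

\begin{lemma}[\textbf{Certificate}]\label{lem:cert}
If $\rho\cdot W(A)\ge P$, then $A$ is $\rho$-fPO.
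\end{lemma}

\begin{proof}
Every fractional allocation has weighted welfare at most $P$. One that $\rho$-dominates $A$ would have weighted welfare greater than $\rho\cdot W(A)$.
\end{proof}

\subsubsection*{Description of the Algorithm}

Let $\delta=1/\lceil2(n+3)/\eps\rceil$ and $q=1+\delta$. For each agent $i$ and good $j$, let $h_{i,j}$ be the largest multiple of $n+1$ with $q^{h_{i,j}}\le v_{i,j}$. With $H=\lfloor\log_qv_{\max}\rfloor$, we have
\begin{equation}\label{eq:round}
0\le h_{i,j}\le H
\qquad\text{and}\qquad
q^{h_{i,j}}\le v_{i,j}<q^{h_{i,j}+n+1}.
\end{equation}

The algorithm maintains an allocation $A$ and an integer \emph{handicap} $d_i$ for each agent. The \emph{bid} of agent $i$ for good $j$ is $h_{i,j}-d_i$. A good is \emph{contested} if some agent bids strictly more for it than its owner does. Let $T$ denote the current minimum utility. An agent is \emph{poor} if her utility is at most $qT$. Utilities are always computed with the true values.

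\paragraph{Phase 1: Auction}
Set all handicaps to $0$ and give each good to a highest bidder. Then apply the following rules, in any order, until neither applies.
\begin{itemize}
\item \emph{Transfer.} If agent $i$ owns a contested good $j$ with $v_i(A_i\setminus\{j\})>qT$, give $j$ to a highest bidder.
\item \emph{Raise.} If agent $i$ is not poor and owns no contested good, increase $d_i$ by $1$.
\end{itemize}
For the remaining phases, fix the final $A$, $T$, and handicaps, and set $\alpha_i=q^{-d_i}$. Since neither rule applies, each agent $i$ who is not poor owns a contested good $g_i$, and
\begin{equation}\label{eq:critical}
v_i(A_i\setminus\{g_i\})\le qT.
\end{equation}
Fix a highest bidder $p(i)$ for $g_i$, and call her the \emph{parent} of $i$. Poor agents have no parent.

\paragraph{Phase 2: Shift}
Let $r$ be an agent with the largest weight. We build a second allocation $A'$ from a copy of $A$. If $r$ is poor, let $A'=A$. Otherwise, $r$ passes $g_r$ to her parent. Whenever an agent $i$ receives a good, she passes $g_i$ to her own parent, provided that she has a parent and that her new bundle without $g_i$ is worth more than $qT$ to her. If not, the process stops.

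\paragraph{Phase 3: Repair}
Apply Proposition~\ref{prop:repair} to $A$ and to $A'$, obtaining $c$-EQx allocations $B$ and $B'$. Return the one with the larger weighted welfare.

\medskip
Phase 1 is an auction version of the market dynamics in~\cite{BKV18,FSVX19}. Allowing one unit of slack in the bids, and using multiples of $n+1$ to exclude cycles, follows Bertsekas~\cite{B88}.

\subsubsection*{Analysis of the Algorithm}

\begin{lemma}[\textbf{Invariants}]\label{lem:inv}
Throughout Phase 1:
\begin{enumerate}
\item[(a)] $T$ never decreases;
\item[(b)] the owner of each good bids at most $1$ less than the highest bid for it;
\item[(c)] $d_i\le d_k+H+1$ for all agents $i,k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An agent who loses a good keeps utility greater than $qT$.

(b) A transfer gives a good to a highest bidder. A raise lowers the bids of one agent by $1$, and that agent was a highest bidder for all of her goods.

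(c) An agent $i$ who is about to be raised is not poor, so she owns some good $j$. This good is uncontested. Hence $h_{i,j}-d_i\ge h_{k,j}-d_k$ for all $k$, and~\eqref{eq:round} gives $d_i\le d_k+H$ before the raise. Handicaps never decrease, so the claim follows.
\end{proof}

\begin{lemma}[\textbf{Running time}]\label{lem:time}
Phase 1 ends after $\poly(n,m,\log v_{\max},1/\delta)$ steps.
\end{lemma}

\begin{proof}
Divide the run into \emph{epochs}. An epoch that starts with minimum utility $T_0$ ends as soon as the minimum utility exceeds $qT_0$. Utilities are integers between $0$ and $mv_{\max}$, so there are at most $2+\log_q(mv_{\max})$ epochs.

Consider a moment before the end of an epoch, and let $z$ be an agent with minimum utility at that moment. Her utility is at most $qT_0$. Any agent raised during the epoch had utility greater than $qT_0$ when she was raised. By Lemma~\ref{lem:inv}(a), later transfers keep her above $qT_0$. So $d_z$ has not changed during the epoch. By Lemma~\ref{lem:inv}(c), every handicap has stayed within $H+1$ of $d_z$. Hence the epoch has had at most $2n(H+1)$ raises so far.

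Each transfer reduces the number of contested goods by one, so at most $m$ transfers occur in a row. An epoch therefore has $O(nm(H+1))$ steps. Finally, $1/\ln q=O(1/\delta)$.
\end{proof}

\begin{lemma}[\textbf{The two allocations}]\label{lem:two}
Phase 2 visits no agent twice, and the following statements hold.
\begin{enumerate}
\item[(a)] For $C\in\{A,A'\}$ and every agent $i$, we have $v_i(C_i)-\best_i(C_i)\le qT$.
\item[(b)] We have $v_r(A'_r)\le qT$, and $v_i(A'_i)\ge T$ for every $i\ne r$.
\item[(c)] For $C\in\{A,A'\}$, we have $W(C)\ge q^{-(n+2)}P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $g_i$ is contested, Lemma~\ref{lem:inv}(b) gives
\[
\bigl(h_{p(i),g_i}-d_{p(i)}\bigr)-\bigl(h_{i,g_i}-d_i\bigr)=1.
\]
Suppose the parent pointers contain a cycle of length $\ell$, where $1\le\ell\le n$. Sum this equation around the cycle. The handicaps cancel, so $\ell$ is a multiple of $n+1$, which is impossible. Thus Phase 2 visits no agent twice.

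(a) For $A$, this follows from the definition of a poor agent and from~\eqref{eq:critical}. In $A'$, agent $r$ has utility at most $qT$ for the same reasons. The only other bundles that change are those of agents who receive a good. If such an agent $i$ passes on $g_i$, then deleting the received good leaves $A_i\setminus\{g_i\}$, which is worth at most $qT$. If she is poor in $A$, then deleting the received good leaves $A_i$, which is worth at most $qT$. In the remaining case, the stopping rule says that deleting $g_i$ leaves at most $qT$.

(b) We have just noted the bound for $r$. Any other agent who loses a good keeps utility greater than $qT$.

(c) Phase 2 moves goods only to highest bidders, so Lemma~\ref{lem:inv}(b) holds for both allocations. If agent $i$ owns good $j$, then~\eqref{eq:round} gives, for every agent $k$,
\[
\alpha_kv_{k,j}\le q^{h_{k,j}-d_k+n+1}\le q^{h_{i,j}-d_i+n+2}\le q^{n+2}\alpha_iv_{i,j}.
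\]
Take the maximum over $k$ and sum over the goods.
\end{proof}

\begin{lemma}[\textbf{Welfare after repair}]\label{lem:welfare}
We have $(1+\eps)\,\rho_n(c)\cdot\max\{W(B),W(B')\}\ge P$.
\end{lemma}

\begin{proof}
Let $S=T\sum_i\alpha_i$, and note that $S\le W(A)\le P$.

We first bound $W(B)$. Fix an agent $i$, and write $a=v_i(A_i)$ and $b=v_i(B_i)$. We claim that
\[
cb\ge(c-1)(a-\delta T)+T.
\]
If $b\ge a$, this follows from $a\ge T$. If $b<a$, then Proposition~\ref{prop:repair} gives $b\ge cT$. Together with Lemma~\ref{lem:two}(a), it also gives $b\ge a-qT$. Hence
\[
cb=(c-1)b+b\ge(c-1)(a-qT)+cT=(c-1)(a-\delta T)+T.
\]
Multiplying by $\alpha_i$ and summing over the agents yields
\begin{equation}\label{eq:first}
c\,W(B)\ge(c-1)\bigl(W(A)-\delta S\bigr)+S.
\end{equation}

We next bound $W(B')$. By Proposition~\ref{prop:repair} and Lemma~\ref{lem:two}(a), every agent has $v_i(B'_i)\ge v_i(A'_i)-qT$. Agent $r$ does better. Her utility in $B'$ is at least the minimum utility of $A'$. By Lemma~\ref{lem:two}(b), that minimum is at least $\min\{v_r(A'_r),T\}\ge v_r(A'_r)-\delta T$. Since $\alpha_r\ge\frac1n\sum_i\alpha_i$, we obtain
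\begin{equation}\label{eq:second}
W(B')\ge W(A')-\delta S-\frac{n-1}{n}\,S.
\end{equation}

By Lemma~\ref{lem:two}(c), both $W(A)-\delta S$ and $W(A')-\delta S$ are at least
\[
\bigl(q^{-(n+2)}-\delta\bigr)P\ge\bigl(1-(n+3)\delta\bigr)P\ge(1-\eps/2)P\ge\frac{P}{1+\eps}.
\]
Now add $n-1$ times~\eqref{eq:first} to $n$ times~\eqref{eq:second}. The terms $\pm(n-1)S$ cancel. As $(n-1)(c-1)+n=(n-1)c+1$, the result is
\[
(n-1)c\,W(B)+n\,W(B')\ge\bigl((n-1)c+1\bigr)\frac{P}{1+\eps}.
\]
The left side is at most $\bigl((n-1)c+n\bigr)\max\{W(B),W(B')\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
(a) The output is $c$-EQx by Proposition~\ref{prop:repair}, and is $(1+\eps)\rho_n(c)$-fPO by Lemmas~\ref{lem:cert} and~\ref{lem:welfare}. Lemmas~\ref{lem:time} and~\ref{lem:two} and Proposition~\ref{prop:repair} bound the number of steps. All exponents of $q$ that occur are polynomially bounded, so all numbers have polynomial length.

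(b) We have $\rho_n(c)<2$ and
\[
1+\frac1c-\rho_n(c)=\frac{1}{c\,((n-1)c+1)}\ge\frac1{nc^2}.
\]
So it suffices to apply part (a) with $\eps=1/(2nc^2)$.

(c) Run the algorithm for a sequence of values of $\eps$ tending to $0$. Rescale the weights of each run so that the largest is $1$. By Lemma~\ref{lem:inv}(c), each weight is then at least $q^{-(H+1)}\ge1/(2v_{\max})$. There are finitely many allocations. So along some subsequence the output is a fixed $c$-EQx allocation $A^*$, and the weights converge to a strictly positive vector. For these limit weights, Lemma~\ref{lem:welfare} gives $\rho_n(c)\,W(A^*)\ge P$. Lemma~\ref{lem:cert} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

We describe a game between two players, Prover and Nature. If the graph has a $k$-clique, Prover can make all plays end in different outcomes. If it has none, then every strategy reaches few outcomes. We then translate the game into an allocation problem, using the known connection between \Santa{} and trees of large degree~\cite{BCG09,CCK09}.

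The difficulty is that the game must have few states, so it cannot remember a whole clique. Instead, each edge named by Prover selects some cells of a short register, and Nature adds random values to those cells. Later, Prover must name the edge again, and a sample of its cells is copied into the outcome. Naming a different edge exposes cells that missed the random values, and this confines the outcome to a small set. The idea of a state that forgets which of its entries are new is inspired by the integrality gap of Zosin and Khuller~\cite{ZK02}.

We use Hoeffding's inequality~\cite{H63} in the following form. A sum of $\mu$ independent $\{0,1\}$-valued random variables is at least $t$ below its mean with probability at most $e^{-2t^2/\mu}$.

\subsubsection*{Preliminaries for the Game}

Let the graph have vertex set $[N]$, and let $E$ be its set of ordered pairs of distinct adjacent vertices. We may assume that $k\ge2$ and $E\neq\emptyset$. Set
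\[
L=\binom k2,\qquad
R=\left\lfloor\frac{2L+1}{\theta^{2L+1}}\right\rfloor+1,\qquad
Q=2^{16},\qquad
\mu_i=33^iR\quad(i\in[L]).
\]
Then $\mu_1+\dots+\mu_{i-1}\le\mu_i/32$. Let $J$ be the least multiple of $\mu_L$ with $J\ge16\ln N$. Every $\mu_i$ divides $J$.

\paragraph{Consistency test}
List the pairs $a<b$ in $[k]$ as $(a_1,b_1),\dots,(a_L,b_L)$. A sequence $e=(e_1,\dots,e_L)\in E^L$ has $2L$ \emph{slots}, one for each endpoint of each $e_i$. The two slots of $e_i$ have \emph{labels} $a_i$ and $b_i$. Call $e$ \emph{consistent} if slots with the same label hold the same vertex. A consistent sequence exists if and only if the graph has a $k$-clique.

Let $z_t\in[N]$ be the vertex in slot $t$, and let $t^*$ be the first slot with the same label as $t$. For $\gamma\in[R]^{2L}$, define the integer
\[
F(\gamma,e)=\sum_{t=1}^{2L}\gamma_t\,(z_t-z_{t^*}).
\]
If $e$ is consistent, then $F(\gamma,e)=0$ for all $\gamma$. Otherwise some $\gamma_t$ has a nonzero coefficient, so $F(\gamma,e)=0$ for at most a $1/R$ fraction of the vectors $\gamma$. Collecting the terms that involve the slots of each $e_i$ gives
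\[
F(\gamma,e)=\sum_{i=1}^LF_i(\gamma,e_i),
\qquad\text{where}\qquad
\sum_{i=1}^L|F_i(\gamma,e_i)|\le4LRN.
\]

\paragraph{Codewords}
Assign to each $g\in E$ a word $w(g)\in\{0,1\}^J$, so that any two words differ in at least $J/4$ positions. This can be done greedily, in time polynomial in $2^J$. Indeed, by Hoeffding's inequality each chosen word excludes at most a fraction $e^{-J/8}\le N^{-2}$ of all words, and $|E|<N^2$.

\paragraph{Masks}
A \emph{register} is an array $X$ with a cell $X[p,\beta]\in\Z_Q$ for each $p\in[J]$ and $\beta\in\{0,1\}$. For each $i\in[L]$, split $[J]$ into $\mu_i$ intervals of equal length, called the \emph{$i$-blocks}. For $g\in E$ and $r\in\Z_Q^{\mu_i}$, the \emph{mask} $M_i(g,r)$ is the following register. If $p$ lies in the $s$-th $i$-block, then cell $[p,w(g)_p]$ holds the $s$-th entry of $r$, and cell $[p,1-w(g)_p]$ holds $0$.

\subsubsection*{Description of the Game}

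The game starts with the zero register $X$ and a counter $\sigma=0$.
\begin{enumerate}
\item For $i=1,\dots,L$: Prover picks $e_i\in E$. Nature then picks $r_i\in\Z_Q^{\mu_i}$, and $M_i(e_i,r_i)$ is added to $X$.
\item Nature picks $\gamma\in[R]^{2L}$.
\item For $i=L,\dots,1$: Prover picks $e'_i\in E$. Nature then picks a tuple $\pi_i$ consisting of one position from each $i$-block. The vector
\[
\tau_i=\bigl(X[p,w(e'_i)_p]\bigr)_{p\in\pi_i}\in\Z_Q^{\mu_i}
\]
is recorded. After that, $M_i(e'_i,r_i)$ is subtracted from $X$, and $F_i(\gamma,e'_i)$ is added to $\sigma$.
\end{enumerate}
If $\sigma=0$ at the end, the \emph{outcome} of the play is $(\gamma,\pi_1,\dots,\pi_L,\tau_1,\dots,\tau_L)$. Otherwise the play has no outcome.

Let $\Omega$ be the set of all tuples of this form, whether or not they occur. Nature makes $2L+1$ moves, and the number of options at a move does not depend on earlier moves. Since $\tau_i$ and $r_i$ range over the same set, Nature has exactly $|\Omega|$ move sequences. A \emph{strategy} specifies each move of Prover as a function of all earlier moves. We write $X_i$ for the register after round $i$ of stage 1, with $X_0=0$.

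\begin{lemma}\label{lem:complete}
If the graph has a $k$-clique, then under some strategy every play has an outcome, and different plays have different outcomes.
\end{lemma}

\begin{proof}
Fix a consistent sequence $e$. Let Prover pick $e_i$ in round $i$ of both stage 1 and stage 3. Then $\sigma=F(\gamma,e)=0$ at the end of every play. When $\tau_i$ is recorded, the register equals $X_{i-1}+M_i(e_i,r_i)$. Therefore
\[
\tau_i=r_i+\bigl(X_{i-1}[p,w(e_i)_p]\bigr)_{p\in\pi_i}.
\]
The register $X_{i-1}$ depends only on $r_1,\dots,r_{i-1}$. So $r_1,\dots,r_L$ can be recovered from the outcome, one after another. The other moves of Nature are part of the outcome.
\end{proof}

\begin{lemma}\label{lem:sound}
If the graph has no $k$-clique, then under every strategy fewer than $\theta^{2L+1}|\Omega|$ different outcomes occur.
\end{lemma}

\begin{proof}
Fix a strategy. There are $|\Omega|$ plays, and we count them by letting Nature move uniformly at random. We divide the plays that have an outcome into three types.

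\emph{Type 1: $e'_i=e_i$ for all $i$.} In such a play $F(\gamma,e)=0$. The sequence $e$ is inconsistent and is determined before $\gamma$ is picked. So there are at most $|\Omega|/R$ plays of this type.

In any other play, let $i$ be the largest index with $e'_i\ne e_i$. Call a position $p$ \emph{exposed} if $w(e'_i)_p\ne w(e_i)_p$. At least $J/4$ positions are exposed.

\emph{Type 2: $\pi_i$ contains fewer than $\mu_i/8$ exposed positions.} Fix $i$. The exposed positions are determined before $\pi_i$ is picked. The entries of $\pi_i$ are independent, and the blocks have equal length, so at least $\mu_i/4$ entries are exposed in expectation. By Hoeffding's inequality, the plays of this type with index $i$ form a fraction at most $e^{-\mu_i/32}\le1/R$ of all plays.

\emph{Type 3: $\pi_i$ contains at least $\mu_i/8$ exposed positions.} Here we count outcomes instead of plays. Fix $i$. All masks with index greater than $i$ have been subtracted correctly, so the register equals $X_{i-1}+M_i(e_i,r_i)$ when $\tau_i$ is recorded. At an exposed position $p$, the cell that is read is $[p,1-w(e_i)_p]$, where the mask is zero. Hence $\tau_i$ agrees in at least $\mu_i/8$ entries with the vector
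\[
y=\bigl(X_{i-1}[p,1-w(e_i)_p]\bigr)_{p\in\pi_i}.
\]
Under the fixed strategy, $X_{i-1}$ and $e_i$ are determined by $r_1,\dots,r_{i-1}$. So for each $\pi_i$, there are at most $Q^{\mu_1+\dots+\mu_{i-1}}\le2^{\mu_i/2}$ possible vectors $y$. For each $y$, the fraction of $\Z_Q^{\mu_i}$ that agrees with it in at least $\mu_i/8$ entries is at most $2^{\mu_i}Q^{-\mu_i/8}=2^{-\mu_i}$. The outcomes of these plays therefore form a fraction at most $2^{-\mu_i/2}\le1/R$ of $\Omega$.

Summing over the types and over $i$, at most $(2L+1)|\Omega|/R$ outcomes occur. This is less than $\theta^{2L+1}|\Omega|$ by the choice of $R$.
\end{proof}

\subsubsection*{From the Game to an Allocation Problem}

A \emph{state} of the game records the following data:
\begin{itemize}
\item the number of moves made, all moves of Nature so far, and the vectors $\tau_i$ recorded so far;
\item the register $X$ and the counter $\sigma$;
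\item the last move of Prover, if Nature has not yet replied to it.
\end{itemize}
A state and a move determine the next state. We consider only states that can be reached from the initial one.

We now count the states. Let $\mu=\sum_i\mu_i$. The numbers $L$, $R$, and $\mu$ depend only on $k$ and $\theta$, and $J\le16\ln N+\mu_L$. There are $Q^{2J}=2^{32J}$ registers, and at most $J^\mu\le\mu!\,e^J$ choices of $(\pi_1,\dots,\pi_L)$. The counter has absolute value at most $4LRN$, and Prover has fewer than $N^2$ possible moves. The number of choices for the remaining data depends only on $k$ and $\theta$. So the number of states, and likewise $|\Omega|$ and $2^J$, is at most a computable function of $k$ times $N^{O(1)}$. The exponent of $N$ is an absolute constant.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
There is an agent for each state. There is a good $g_s$ for each state $s$ other than the initial one, and a good $g_\omega$ for each $\omega\in\Omega$. Agent $s$ has the following nonzero values.
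\begin{itemize}
\item She values her own good $g_s$, if it exists, at $1$.
\item If Prover moves at $s$, she values $g_{s'}$ at $1$ for each successor $s'$ of $s$.
\item If Nature moves at $s$ and has $\Delta$ options, she values $g_{s'}$ at $1/\Delta$ for each successor $s'$. There are exactly $\Delta$ successors, because states record the moves of Nature.
\item If the game ends at $s$ with outcome $\omega$, she values $g_\omega$ at $1$.
\end{itemize}
By the count above, the instance can be built in time $f(k)N^{O(1)}$ for a computable $f$. Each $\Delta$ divides $|\Omega|$, so we can take $Z=|\Omega|$.

(a) Suppose the graph has a $k$-clique, and take the strategy of Lemma~\ref{lem:complete}. The states that occur under it form a tree, since a state records the number of moves and all moves of Nature. Give each internal state of the tree the goods of its children. Give each leaf the good of its outcome; these goods are distinct. Give every state outside the tree its own good, and allocate any remaining goods arbitrarily. Every agent has utility at least $1$.

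(b) Suppose some allocation gives every agent utility at least $\theta$. We define a tree of \emph{active} states, rooted at the initial state. Every other active state will have its good held by its parent. So no active state gets any utility from its own good.

If Prover moves at an active state $s$, then $s$ holds the good of some successor. Choose one such successor and make it the child of $s$. If Nature moves at $s$ with $\Delta$ options, then $s$ holds the goods of at least $\theta\Delta$ successors. Make all of them children of $s$. Each good has one owner, so no state gets two parents.

Nature moves $2L+1$ times, so the tree has at least $\theta^{2L+1}|\Omega|$ final states. Each of them has positive utility. It therefore has an outcome $\omega$ and holds $g_\omega$. In particular, these outcomes are all different. They all occur under the strategy that moves to the chosen child at each active state and moves arbitrarily elsewhere. By Lemma~\ref{lem:sound}, the graph has a $k$-clique.
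\end{proof}

\end{document}
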